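# Two Runs per Set: Storing mRR-sets in a Full Array with Θ(√log M) Amortized Writes per Update

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection relies on a pool of multi-root reverse reachable sets (mRR-sets) that changes after every round. The GPU framework MERIT stores this pool in preallocated circular segments, one arc per set. It copies almost all surviving sets in each round, even when few entries change. We ask how many writes per changed entry are actually needed.

We answer this question for unordered sets in an array of $M$ cells that may be completely full. With one arc per set, $\Omega(\sqrt M)$ amortized writes per update are necessary. If a set may occupy two contiguous runs, our deterministic online scheme `MINT` needs only $O(\sqrt{\log M})$. This is optimal for every constant number of runs, even for offline schemes. The bounds count writes to the array on worst-case update sequences.

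## 1 INTRODUCTION

In adaptive minimum cost seed selection (AMCSS), an advertiser buys seeds in rounds, observes each cascade, and stops once enough users are influenced. Seeds are chosen by their coverage of a pool of mRR-sets [2]. MERIT [1] carries the pool from round to round. Sets containing no activated node are extended with new roots, and the others are rebuilt.

This creates a storage problem. GPU threads should scan each set from consecutive addresses, memory is allocated in advance, and the sets keep changing size. MERIT treats each memory segment as a circle and sweeps its $d$ sets around it. This reduces the number of set moves per round from $\Theta(d^2)$ to $\Theta(d)$. However, a round that adds one node to each set still rewrites almost the whole segment. Can the cost be made nearly proportional to the number of entries that change?

With one arc per set, we show that it cannot. But the circular layout suggests a relaxation, because a set that wraps around the segment already occupies two runs of addresses. Moreover, coverage does not depend on the order of a set's entries. We therefore let every set occupy two runs, anywhere in the array.

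A second run has two uses. It can join distant parts of the array, so that a free cell travels through a group of $K^{O(1)}$ sets in $O(\log K)$ writes. It can also serve as a movable filler of fixed length, which we call a *coin*. With $O(\log M/\log K)$ denominations, a group can fill its unused space exactly. Balancing these two costs gives $\sqrt{\log M}$, and we prove that this balance is unavoidable. Our contributions are as follows.

- We design `MINT`, which keeps unordered sets of arbitrary sizes in at most two runs each. It uses $O(\sqrt{\log M})$ amortized writes per update and requires no spare cells (Theorem 3.1).
- We prove an amortized lower bound of $\Omega(\sqrt{\log M/\log 2r})$ for $r$ runs per set. It holds offline, and even with $M^{1-\delta}$ spare cells for any fixed $\delta>0$ (Theorem 4.1).
- We prove that, with one arc per set, a round of $O(\sqrt M)$ updates can force $\Omega(M)$ writes. In this sense MERIT's sweep is optimal for its layout (Theorem 4.2).

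## 2 PRELIMINARIES

### 2.1 The mRR-set Pool

An mRR-set consists of the nodes that reach a random set of roots in a random realization of the network [2]. We treat it as an unordered set of *entries*. MERIT lists the roots first, but one flag bit per entry records the same information. Our results do not depend on the rule that decides which entries change.

### 2.2 Problem Definition

All sets are initially empty. An *update* adds one entry to a set or removes one. The total number of entries never exceeds the capacity $M$ of the array, which may be a single MERIT segment.

A *layout* gives each cell an owner, either a set or *blank*, so that each set $R$ owns $|R|$ cells. A *run* of $R$ is a maximal interval of cells that it owns.

**Definition 2.1 (Pool Storage).** An *$r$-run scheme* produces, after every update, a layout in which each set has at most $r$ runs. A *write* is a change in the owner of a cell between consecutive layouts. The cost of the scheme is its total number of writes.

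This measures entry movement up to a constant factor. An entry whose cell keeps its owner can stay in place, apart from one move that overwrites a deleted entry. Conversely, every change to a nonblank owner stores an entry, and changes to blank are no more numerous. As in memory reallocation [3, 4], we do not charge for bookkeeping outside the array.

### 2.3 Existing Solutions

MERIT's sweep can cost $\Theta(M)$ per round. Ripple insertion [6, 7] passes a free cell across each set with one move, and costs $O(d)$ per update for $d$ sets. Packed memory arrays [8] achieve polylogarithmic cost, but they leave a constant fraction of the array blank and scatter the blanks inside the sets.

### 2.4 Basic Tools

**Ripples.** A *piece* is an interval of cells with one owner. Consider a string of $q$ pieces. Shifting it by $\delta$, or changing the length of one piece by $\delta$, costs at most $(q+1)\delta$, since only cells crossed by a boundary change owner.

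**Trains.** A *train* is a sequence of objects of equal length $g$ whose order is irrelevant. One swap brings any object to either end. Shifting a train by a multiple $\delta$ of $g$ costs at most $2\delta$: move $\delta/g$ objects from one end to the other, or move the whole train if it is shorter than $\delta$.

**Lazy quotients.** Let an integer $x\ge0$ change in unit steps. Its *lazy quotient* by $g\ge2$ starts at $q=\max\{0,\lfloor x/g\rfloor-1\}$, and changes by one only when needed to keep $0\le x-qg<3g$. Each change comes at least $g$ steps after the start or the previous change. Thus $t$ steps cause at most $t/g$ changes. For $g=1$, we set $q=x$.

## 3 THE MINT FRAMEWORK

`MINT` has three modules.

- `Route` carries each update to the last page of a group of similarly sized sets.
- `Pay` fills the unused part of that page with coins.
- `Pack` places all pages and remaining objects in the array without holes.

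Fix $k=\max\{6,\lceil\sqrt{\log_2M}\rceil\}$, $K=2^k$ and $n=3kK^2+1$.

Every nonempty set belongs to a *class*. Class $j$ has scale $s=2^j$, holds sets of size in $[s,4s)$, and uses *pages* of $P=32s$ cells. A new set enters class 0. A nonempty set whose size leaves its range moves to the adjacent class.

Each nonempty class keeps one set aside as a single piece, called its *captain*. Its other sets are divided among one *open group* of variable length and any number of *closed groups* of exactly $n$ pages. The unused part of a closed group's last page is its *gap*. Algorithm 1 outlines an update, using the operations defined in Sections 3.1–3.3.

```
Algorithm 1: MINT (one update to a set R)
1  if R stays in its class then
2      update its piece if it is a captain, and otherwise call Route;
3  else
4      if R is a lender then pass its coin to another set;
5      remove R from its old class, if any, entry by entry;
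6      if R was a captain and that class is still nonempty then
           move a set from the open group to replace it;
7      insert R into its new class, if any, entry by entry: as captain
           if that class is empty, and otherwise into its open group;
8  rebalance any closed group whose gap has left (4s, 24s);
9  close a new group from any open group with at least 2nP entries;
10 Pack.                    // Pay follows every unit change of a gap
```

**THEOREM 3.1.** *`MINT` is a deterministic online 2-run scheme. Starting from the empty pool, it serves any $U$ updates with $O(U\sqrt{\log M})$ writes, even if all $M$ cells become occupied.*

**Corollary 3.2.** *Suppose the updates involve at most $d$ sets and the pool never exceeds $(1-\epsilon)M$ entries. Then $O((U+M)\sqrt{\log(2d/\epsilon)})$ writes suffice with two runs per set.*

All proofs appear in Section 8.

### 3.1 Routing Within a Group

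The pages of a group are numbered from 1, and all but the last are full. They form a binary tree in which page $a$ has parent $\lfloor a/2\rfloor$. Some sets are *pinned* to a page. Each page has at most one pinned set, and the last page has none. We maintain three invariants.

1. A set has at most one piece in each page.
2. A set lies in one page or *straddles* two pages joined by a tree edge. A pinned set stays in its own page.
3. At most one set straddles each tree edge.

A *transfer* from page $a$ to an adjacent page $b$ moves one entry of the set straddling that edge. If there is no such set, it moves one entry of an unpinned set lying wholly in $a$.

To insert an entry, `Route` first opens a new last page if all pages are full. It lengthens a piece of the set, or creates one in the last page (in its own page, for a pinned set). It then performs transfers along the tree path from that page to the last page.

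To delete an entry, it shortens a piece and performs transfers from the last page to the page of that piece. An empty last page is dropped.

**Lemma 3.3.** *Consider a group of $O(n)$ pages whose sets have fewer than $4s$ entries each, and in which at most one unpinned set has fewer than $s$. Then `Route` preserves the invariants and rewrites $O(k)$ cells.*

### 3.2 Filling Gaps with Coins

Class $j$ has *level* $i=\lfloor j/k\rfloor\le k$. For $a\ge-1$, let $\kappa_a=\lceil K^a/4\rceil$. A closed group of level $i$ uses the denominations $\kappa_i,\kappa_{i-2},\dots$, ending with $\kappa_0=1$ or $\kappa_{-1}=1$. There are at most $k$ of them. Each is at most $s$, and consecutive ones have an integer ratio of at most $K^2$.

The group owns $3K^2$ coins of each denomination. A coin of denomination $\kappa$ is a piece holding $\kappa$ entries of one set of the group, its *lender*. Lenders are distinct, and their remaining entries are pinned to distinct pages among the first $n-1$. A coin either lies in the group's gap or is *idle* and stored elsewhere.

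`Pay` represents the gap by a redundant counter. For the unit denomination, let $x_a$ be the length of the gap. For each higher denomination, let $x_a$ be the lazy quotient of $x_{a-2}$ by $\kappa_a/\kappa_{a-2}$. The gap holds $x_i$ coins of the top denomination and

$$x_{a-2}-x_a\kappa_a/\kappa_{a-2}$$

coins of each lower denomination $\kappa_{a-2}$. They are sorted by length, with the unit coins next to the page's other pieces.

A change in $x_a$ trades one coin of denomination $\kappa_a$ for coins of denomination $\kappa_{a-2}$ of the same total length, or conversely. We call this a *$\kappa_a$-exchange*.

*Example.* Take denominations 1, 10 and 100 for illustration. A gap of 230 holds two hundreds and three tens. An insertion shrinks it to 229. `Pay` exchanges one ten for ten idle units, and then makes one unit idle. The length of the page is unchanged, and all its cells still hold entries.

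**Lemma 3.4.** *As long as the gap is shorter than $P$, `Pay` fills it exactly and never runs out of coins. Moreover, $t$ unit changes of the gap cause $t$ moves of unit coins and at most $t/\kappa_a$ $\kappa_a$-exchanges. Each $\kappa_a$-exchange rewrites at most $\kappa_a$ cells of the page.*

Four operations maintain the groups.

- **Passing a coin.** A departing lender trades roles with an unpinned set lying wholly in its page. The number of entries in the page is unchanged.
- **Rebalancing.** If the gap is at most $4s$, unpinned sets move to the open group until it is at least $12s$. If it is at least $24s$, sets move in from the open group until it is at most $16s$.
- **Closing.** Sets move from the open group into a new group until it has $n$ pages and a gap of at most $16s$. Lenders are chosen among sets lying wholly in distinct full pages. Their coins are then withdrawn one at a time with `Route`. Whenever a withdrawal leaves a gap above $16s$, another set moves in.
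- **Dissolving.** If a set is needed from an empty open group, a closed group is deleted and its sets are inserted into the open group. If a rebalancing group made the request, that group is the one dissolved.

Sets always move one at a time and entry by entry.

**Lemma 3.5.** *Every gap stays strictly between $0$ and $P$. Over $U$ updates, `MINT` performs $O(U)$ single-entry operations on groups and captains. Passing coins, closing and dissolving additionally rewrite, create or delete $O(U)$ cells.*

### 3.3 Packing the Array

`Pack` stores three kinds of objects.

- *Sealed pages* are all pages of closed groups, including the coins in their gaps, and the first $q$ pages of each open group. Here $q$ is the lazy quotient of that group's size by $P$.
- *Loose strings* are the captains and the remainders of the open groups. Each has $O(1)$ pieces and fewer than $3P$ cells.
- *Idle coins* of denomination $\kappa_i$ form a train $C_i$.

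Even levels grow from the left end of the array, and odd levels from the right. We describe one side, as the other is its mirror image.

Let $\beta_i=16K^{i+1}$ be the largest page length at level $i$. A *block* consists of sealed pages of one class with total length $\beta_i$. The number of blocks of a class is the lazy quotient of its number of sealed pages by $\beta_i/P$.

Level $i$ is written as a string $W_i$ with four parts:

1. one train containing all its blocks;
2. for each class, in decreasing order, a train of its remaining sealed pages;
3. the remainders of its open groups;
4. its captains.

Let $b_i$ be $\kappa_i$ times the lazy quotient of $|W_i|$ by $\kappa_i$. Split $W_i$ into its first $b_i$ cells $B_i$ and the suffix $S_i$. With $i$ the top level of the side and $W_{-1}$ empty, the side is laid out as

$$B_i\;C_i\;B_{i-2}\;C_{i-2}\;\cdots\quad S_i\;S_{i-2}\;\cdots$$

Define the *volume* of an execution as the total length of sealed pages and idle coins created or deleted outside exchanges, plus the total variation of the lengths of loose strings. A unit coin moving into or out of a gap contributes one.

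**Lemma 3.6.** *After each update, every nonempty $S_i$ is a part of one captain. The total cost of `Pack` is $O(k)$ per unit of volume, $O(\kappa_a)$ per $\kappa_a$-exchange, and $O(1)$ per cell rewritten inside an object.*

## 4 LOWER BOUNDS

Both lower bounds group updates into rounds. They hold even if the scheme knows all updates in advance and produces a layout only at the end of each round. In particular, they apply to randomized and batch schemes.

**THEOREM 4.1.** *Let $r\ge1$ and $M^{-1/3}\le\epsilon\le1/2$. There is a sequence of at most $2M$ updates on $O(\epsilon^{-2})$ sets, never exceeding $(1-\epsilon)M$ entries, on which every $r$-run scheme makes*

$$\Omega\left(M\sqrt{\frac{\log(1/\epsilon)}{\log 2r}}\right)$$

*writes. After the initial fill, each round only empties one set and appends entries to others.*

Taking $\epsilon=M^{-1/3}$ matches Theorem 3.1 for every constant $r\ge2$. The proof follows the space released by emptied sets to the growing sets. At every time scale, this space either travels through many sets or passes through cells that are soon rewritten.

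**THEOREM 4.2.** *Let $M^{-1/2}\le\epsilon\le2^{-14}$, and require each set to occupy one arc of a circular array. There are two pools of at most $(1-\epsilon)M$ entries, $O(\epsilon M)$ updates apart, such that any layouts of them differ in $\Omega(M)$ cells.*

Alternating between these pools costs $\Omega(1/\epsilon)$ per update, which is $\Omega(\sqrt M)$ for $\epsilon=M^{-1/2}$.

## 5 RELATED WORK

**Memory Reallocation.** The closest theory concerns contiguous objects that are inserted and deleted whole, and whose every move costs their full size. Farach-Colton et al. [3] obtain expected overhead $\tilde O(\epsilon^{-1/2})$ at load $1-\epsilon$. For full memory, Jin [4] obtains $O(\log^4M(\log\log M)^2)$ and proves that the worst-case expected overhead is $\Omega(\log M)$. In that model, growing an object by one entry is charged as replacing it. Our smaller, amortized bound covers such growth, but it uses unordered contents and a second run, so it does not improve their bounds within their model. Bender et al. [5] study fragmented objects when nothing may move.

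**Techniques.** Ripples appear in [6, 7], and zones of equal-length objects in [11]. Splitting items between at most two bins is studied in [9], and our transfers resemble the displacement paths of cuckoo hashing [13]. Redundant counters go back to [10]. Keeping spare objects as substitutes is central to [3]. Our lower bound assigns consecutive writes of a cell to a time scale, as in the information transfer method [12]. To our knowledge, the use of second runs as exchangeable coins and the resulting tight bound are new.

## 6 CONCLUSION

Keeping unordered sets in a full array costs $\Theta(\sqrt{\log M})$ amortized writes per update for any constant number $r\ge2$ of runs, and $\Omega(\sqrt M)$ for one arc. These results are asymptotic: the constants in `MINT` are large, and we have not implemented it on a GPU. We also do not claim that a particular diffusion model generates our hard sequences. It remains open whether the upper bound can hold for every single update.

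## REFERENCES

[1] *Efficient GPU-Accelerated Reverse Sampling for Adaptive Minimum Cost Seed Selection.* Manuscript (MERIT). See also G. Guo, C. Feng, Y. Li, and J. Shi. Efficient GPU-Accelerated Adaptive Minimum Cost Seed Selection. *PVLDB* 19.

[2] J. Tang, K. Huang, X. Xiao, L. V. S. Lakshmanan, X. Tang, A. Sun, and A. Lim. 2019. Efficient Approximation Algorithms for Adaptive Seed Minimization. In *SIGMOD*.

[3] M. Farach-Colton, W. Kuszmaul, N. Sheffield, and A. Westover. 2024. A Nearly Quadratic Improvement for Memory Reallocation. In *SPAA*.

[4] C. Jin. 2026. Memory Reallocation with Polylogarithmic Overhead. arXiv:2602.15417.

[5] M. A. Bender, A. Conway, M. Farach-Colton, H. Komlós, W. Kuszmaul, and N. Wein. 2026. Tight Bounds for Memory Allocation With and Without Request Fragmentation. arXiv:2608.28462.

[6] D. Shah and P. Gupta. 2001. Fast Updating Algorithms for TCAMs. *IEEE Micro* 21.

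[7] S. Idreos, M. L. Kersten, and S. Manegold. 2007. Updating a Cracked Database. In *SIGMOD*.

[8] A. Itai, A. G. Konheim, and M. Rodeh. 1981. A Sparse Table Implementation of Priority Queues. In *ICALP*.

[9] F. Chung, R. Graham, J. Mao, and G. Varghese. 2006. Parallelism versus Memory Allocation in Pipelined Router Forwarding Engines. *Theory Comput. Syst.* 39.

[10] M. J. Clancy and D. E. Knuth. 1977. *A Programming and Problem-Solving Seminar.* Technical report, Stanford University.

[11] J. I. Munro. 1986. An Implicit Data Structure Supporting Insertion, Deletion, and Search in $O(\log^2 n)$ Time. *JCSS* 33.

[12] M. Pătraşcu and E. D. Demaine. 2006. Logarithmic Lower Bounds in the Cell-Probe Model. *SIAM J. Comput.* 35.

[13] R. Pagh and F. F. Rodler. 2004. Cuckoo Hashing. *J. Algorithms* 51.

## 7 NOTATIONS

| Notation | Description |
|---|---|
| $M$, $U$, $r$ | capacity, number of updates, and runs allowed per set |
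| $k$, $K$ | $k=\Theta(\sqrt{\log M})$ and $K=2^k$ |
| $s$, $P$ | scale and page length of a class |
| $n$ | number of pages in a closed group |
| $\kappa_i$, $\beta_i$ | top denomination and block length at level $i$ |
| $W_i=B_iS_i$ | the string of level $i$ and its two parts |
| $C_i$ | the train of idle coins of denomination $\kappa_i$ |

## 8 MISSING PROOFS

### 8.1 Proof of Lemma 3.3

We first check that every transfer is possible. Its sender either holds $P+1$ entries or is the last page.

In the first case, at most three straddling sets and one pinned set account for fewer than $16s<P$ entries. Hence some unpinned set lies wholly in the page. The same holds for any full page, which justifies the choices made when closing a group or passing a coin.

In the second case, the sender is a nonempty leaf with no pinned set. It therefore contains the set straddling its only edge, or an entire set.

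A transfer creates a straddling set only on an edge that had none, and only from an unpinned set lying in one page. Thus the invariants are preserved.

Each page has $O(1)$ pieces, because all but five of them have at least $s$ entries. Each page on the path undergoes at most two unit changes of piece lengths, which cost $O(1)$ by rippling. The path has $O(\log n)=O(k)$ pages. ∎

### 8.2 Proof of Lemma 3.4

The lengths of the coins telescope to the length of the gap. Each lower denomination needs at most $3\kappa_a/\kappa_{a-2}\le3K^2$ coins, even just before a carry. The top denomination needs at most $P/\kappa_i\le64K\le K^2$.

Applying the lazy quotient bound to each denomination in turn shows that $x_a$ changes at most $t/\kappa_a$ times.

We perform borrows from the top down before removing a unit coin, and carries from the bottom up after adding one. Each exchange then takes place at the boundary between two consecutive denominations, and rewrites only the exchanged cells. ∎

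### 8.3 Proof of Lemma 3.5

A set enters a class with size $2s-1$ or $2s$, so it takes at least $s$ updates to leave. Leaving requires $O(s)$ single-entry operations, including the replacement of a captain. Passing a coin rewrites $O(s)$ cells. Hence Lines 1–7, excluding dissolutions, contribute $O(U)$ in total. Call their operations *direct*.

Before an update, every gap lies in $(4s,24s)$. Direct operations change it by less than $4s$, so it stays in $(0,28s)$. After closing or rebalancing, it lies in $[12s,16s]$. At least $8s$ direct operations on the group therefore precede its next rebalancing, which moves fewer than $16s$ entries. Rebalancing thus contributes $O(U)$.

Apart from dissolutions, one update adds fewer than $P$ entries to an open group. Closing takes between $(n-1)P$ and $nP+ns$ entries from it. These are available, and at most $(n+2)P$ remain. A dissolution leaves at most $nP+ns$ entries in the open group.

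Both bounds are at most $3nP/2$. Hence, before each closing, the open group has gained at least $nP/2$ entries through direct operations and rebalancing, counted from the start or from the last closing or dissolution. This gain pays for the $O(nP)$ operations and cells needed to close the group and to dissolve it later. ∎

### 8.4 Proof of Lemma 3.6

The suffix $S_0$ is empty. For $i\ge1$, we have $|S_i|<3\kappa_i<K^i$. After an update, a nonempty $W_i$ ends with a captain of size at least $K^i$. This proves the first claim.

**Changes within $W_i$.** A level has $O(k)$ loose pieces, so changing the length of a loose string by $\delta$ costs $O(k\delta)$.

A new sealed page is appended to its class's train. To delete a sealed page, we first unpack a block if the lazy quotient requires it, and then swap the page to the end of that train. The later page trains and the loose pieces shift by $P$. Their page lengths divide $P$, so this costs $O(kP)$.

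The part of $W_i$ after the block train has length $O(k\beta_i)$. Forming or unpacking a block needs at most one block swap and a rewrite of this part. A class does so at most once per $\beta_i/P$ of its page operations. The amortized cost is again $O(kP)$ per page operation.

**Shifting $B_i$.** Let $\delta$ be a positive multiple of $\kappa_{i+2}$. Since $K\ge64$, $\beta_i$ divides $\delta$, and the block train shifts by $\delta$ at cost $O(\delta)$. We simply rewrite the rest of $B_i$, whose length is $O(k\beta_i)=O(\kappa_{i+2})$. Thus shifting $B_i$ costs $O(\delta)$.

The suffixes form $O(k)$ pieces in total. Consequently:

> (∗) Shifting everything after $B_i$, or everything after $C_i$, by a multiple $\delta$ of $\kappa_i$ costs $O(k\delta)$.

We pass from the old layout to the new one by first processing the coins and then replacing the strings $W_i$ one at a time. Every $S_i$ is then a single piece or empty at each stage, so (∗) applies.

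**Coins.** Creating or deleting an idle coin of denomination $\kappa_i$ costs $O(k\kappa_i)$ by (∗).

In a $\kappa_i$-exchange, one of $C_i$ and $C_{i-2}$ gains $\kappa_i$ cells and the other loses as many. We swap the departing coins to the end next to $B_{i-2}$, shift $B_{i-2}$ by $\kappa_i$, and write the arriving coins. Nothing else moves, so the cost is $O(\kappa_i)$.

**Replacing $W_i$.** Suppose an update changes $|W_i|$ by $\Delta w$ and $b_i$ by $\Delta b$, in absolute value. Beyond the changes within $W_i$, this costs $O(k(\Delta w+\Delta b))$, by (∗) and a ripple through the suffixes. The lazy quotient bound gives $\sum\Delta b\le\sum\Delta w$, and the latter sum is at most the volume.

Finally, the owner of $S_i$ may change, at cost below $K^i$. This happens only when a captain of level $i$ is inserted or removed, which contributes at least $K^i$ to the volume. ∎

### 8.5 Proof of Theorem 3.1

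Sets move one at a time, so Lemma 3.3 always applies. After each update, an ordinary set has at most two pieces. A lender has its coin and at most one pinned piece. A captain is cut at most once, and `Pack` cuts no other piece. Hence every set has at most two runs.

Neither side contains a blank, and each entry is stored once. The two sides therefore have total length at most $M$ and do not overlap. By the triangle inequality, we may bound their costs separately through intermediate strings, which need not fit in the array.

By Lemma 3.5, there are $O(U)$ single-entry operations. They rewrite $O(kU)$ cells by Lemma 3.3.

The volume is $O(U)$. Each operation moves one unit coin or changes the length of one loose string by one. An open group seals or unseals at most one page per $P$ operations. Lemma 3.5 covers closing and dissolving.

By Lemmas 3.4 and 3.6, the exchanges of each denomination cost $O(U)$ in total, and there are $O(k)$ denominations. Lemma 3.6 now bounds the total cost by $O(kU)$. ∎

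### 8.6 Proof of Corollary 3.2

Let $g=\lfloor\epsilon M/(3d)\rfloor$. If $g\le1$, then $M<6d/\epsilon$ and Theorem 3.1 suffices.

Otherwise, divide the array into $\lfloor M/g\rfloor=O(d/\epsilon)$ chunks of $g$ cells. Reserve $q_R+3$ chunks for each set $R$, where $q_R$ is the lazy quotient of $|R|$ by $g$. At most $(1-\epsilon)M/g+3d\le M/g$ chunks are reserved.

Run `MINT` on the chunks, and let $R$ own the first $|R|$ of its reserved cells. These form at most two runs. There are at most $3d+U/g$ chunk updates, and each chunk write changes $O(g)$ cells. Each original update changes one further cell. Since $3dg\le M$, the bound follows. ∎

### 8.7 Proof of Theorem 4.1

**The sequence.** Choose the largest integer $h\ge1$ for which

$$L=8(4r)^{h+1}\quad\text{and}\quad T=L^h$$

satisfy $T\le1/(64\epsilon)$. If none exists, the claimed bound is $\Omega(M)$, and filling half the array proves it. Otherwise, maximality gives $h=\Omega(\sqrt{\log(1/\epsilon)/\log2r})$.

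Let $d=T^2$, $\sigma=\lfloor M/(2Td)\rfloor\ge1$ and $F=\lceil\epsilon M\rceil$. Then $Td\sigma\ge M/4$, and

$$F\le2\epsilon M\le M/(32T)\le d\sigma/8.$$

First create sets $Z_1,\dots,Z_T$ of size $d\sigma$, and one static set that leaves exactly $F$ cells blank. In round $t=1,\dots,T$, empty $Z_t$ and then append $\sigma$ entries to each of $X_1,\dots,X_d$. This uses at most $2d$ sets and $2M$ updates. Let $Q$ be the number of writes between consecutive end-of-round layouts.

**Windows and paths.** Fix a scale $\ell\in\{0,\dots,h-1\}$ and let $\tau=L^\ell$. Partition the rounds into consecutive *windows* of length $\tau$, and into consecutive *parents* of length $L\tau$.

For a window $w$, let $A$ and $B$ be the layouts at its start and end. Let $C$ be the layout at the end of its parent. A cell is *changed* in $w$ if its owners in $A$ and $B$ differ. A changed cell is *lasting* if it is not written again up to $C$.

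Form a directed multigraph on the owners, with one arc for each changed cell, from its owner in $A$ to its owner in $B$. Each of the $\tau$ emptied sets has net outflow $d\sigma$, and each $X_i$ has net inflow $\tau\sigma$. All other owners, including blank, are balanced.

Flow decomposition gives $d\tau\sigma$ arc-disjoint simple paths from the emptied sets, with exactly $\tau\sigma$ ending at each $X_i$. At most $F$ of them visit blank, which is at most a $1/8$ fraction. Call a path *cheap* if it avoids blank, has at most $h$ arcs, and uses only lasting cells.

**Few paths are cheap.** The cells that a set $R$ owns in $A$ but not in $B$ form at most $2r$ maximal intervals, its *lost intervals*. Call the owners in $C$ of their endpoints the *successors* of $R$. There are at most $4r$ successors.

Call a run of $C$ *fresh* for $w$ if it lies inside a lost interval and contains a lasting cell. Let $f_w$ be the number of fresh runs.

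Consider a lasting arc from a set $R$ to a set $R'$. Its cell lies in a lost interval $I$ of $R$, and in a run of $R'$ in $C$. That run is either contained in $I$ or contains an endpoint of $I$. Hence $R'$ owns a fresh run or is a successor of $R$.

The end of a cheap path is therefore at most $h$ successor steps from an emptied set or from the owner of a fresh run. So cheap paths in $w$ have at most $2(4r)^h(\tau+f_w)$ distinct ends.

A run of $C$ is fresh for at most one window of its parent. Indeed, if it were fresh for two, all its cells would change in the later window, including a lasting cell of the earlier one. Since $C$ has at most $2rd$ runs, summing over the windows of one parent gives

$$\sum_w(\tau+f_w)\le T+2rd\le3rd.$$

The parent has $Ld\tau\sigma$ paths. The fraction of them that are cheap is thus at most

$$\frac{2(4r)^h\cdot3rd\cdot\tau\sigma}{Ld\tau\sigma}=\frac3{16}.$$

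**Summing over scales.** There are $Td\sigma$ paths at scale $\ell$. By the preceding bounds, at least half of them have more than $h$ arcs or use a non-lasting cell.

The windows of one scale have at most $Q$ arcs in total, so at most $Q/h$ paths have more than $h$ arcs. Let $a_\ell$ count the pairs consisting of a window and a non-lasting changed cell of that window. Then

$$a_\ell+Q/h\ge Td\sigma/2.\tag{1}$$

Charge each such pair to the last write of the cell in the window. The next write of that cell lies in the same parent but in a different window. Two given rounds have this relation for at most one $\ell$. Each write is therefore charged at most once, and $\sum_\ell a_\ell\le Q$.

Summing (1) over the $h$ scales yields $2Q\ge hTd\sigma/2$. Hence $Q\ge hM/16$. ∎

### 8.8 Proof of Theorem 4.2

Let

$$d=\left\lfloor\frac1{1024\epsilon}\right\rfloor\ge16,\qquad \tau=\left\lfloor\frac M{2d(d+1)}\right\rfloor\ge1,\qquad s=d\tau.$$

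Then $M/(8d)\le s\le512\epsilon M$, and $F=\lceil\epsilon M\rceil\le s/64$.

The first pool has sets $Z,X_1,\dots,X_d$ of size $s$, and a static set that leaves $F$ cells blank. In the second pool, $Z$ is empty and each $X_i$ has size $s+\tau$. The pools are $2s$ updates apart.

Let the cell following the static set be $0$ in the first layout and $a\in[0,M)$ in the second. A set $X_i$ starts, modulo $M$, at

$$u=ps+e\quad\text{and}\quad u'=a+q(s+\tau)+e'$$

in the two layouts. Here $p$ is an integer, $0\le e,e'\le F$, and the ranks $q\in\{0,\dots,d-1\}$ are distinct for distinct sets. Also, $u'-u\in(-M,2M)$.

Suppose the two starts are within circular distance $s/64$. Then, for some $c\in\{-1,0,1,2\}$, the residue $q\tau$ is within $s/32$ of $cM-a$ modulo $s$. These residues are spaced $\tau$ apart, so this holds for at most $4(d/16+1)\le d/2$ sets.

For each other set, the two arcs are too short to cover the circle. Either they are disjoint, or the stretch from one start to the other lies in exactly one of them. In both cases, their symmetric difference has at least $s/64$ cells.

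A cell belongs to at most two of these symmetric differences. The layouts therefore differ in at least $ds/256\ge M/2048$ cells. ∎
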